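\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A stable $k^{-4}$ convergence rate for the Burer--Monteiro\\ conjugate gradient method at rank-deficient minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear conjugate gradient method (CG) for a Burer--Monteiro factorization $X=YY^*$ is observed to slow down when $Y$ has more columns than the rank of the minimizer. The available explanation, an unbounded condition number of the Riemannian Hessian, does not give a rate. We prove matching upper and lower bounds for the unrestarted Polak--Ribi\`ere method with exact line search and the standard first step. Let the cost function be smooth, with zero gradient and quadratic growth at a rank-deficient minimizer, and let its factored Hessian have two distinct positive eigenvalues. Then every neighborhood of the minimizer contains an open set of initial points from which the error in the cost is $\Theta(k^{-4})$ and the error in the matrix is $\Theta(k^{-2})$. The same rate for the cost holds at isolated degenerate minimizers with quartic growth, such as that of Powell's singular function. The proof compares CG with an integrable map whose parameters vary slowly, and shows that their variation damps the deviations from the slow regime.
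\end{abstract}

\noindent\textbf{Keywords:} conjugate gradient, Burer--Monteiro, Bures--Wasserstein metric, Hermitian positive semidefinite matrices, rank deficiency, quartic growth, integrable map

\section{Introduction}

\subsection{The Hermitian PSD constraint with an overestimated rank}
We consider the minimization of a function $f$ over the $n$-by-$n$ Hermitian positive semidefinite (PSD) matrices through the Burer--Monteiro problem \cite{BM}
\begin{equation}\label{BM}
\min_{Y\in\mathbb C^{n\times p}}F(Y):=f(YY^*).
\end{equation}
The number $p$ is often taken larger than the rank $r$ of the minimizer $\hat X$, because $r$ is unknown or because extra columns enlarge the basin of attraction.

Zheng, Huang, Vandereycken and Zhang \cite{ZHVZ} identified CG for \eqref{BM} with Riemannian CG for the Bures--Wasserstein metric, and compared it with CG for two other metrics. In their experiments it is much slower when $p>r$. They related this to the condition number of the Riemannian Hessian, which can blow up near $\hat X$.

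This does not determine whether CG is sublinear. The Hessian of $F$ has a few small eigenvalue scales separated from the large ones, and CG is usually good at exploiting such gaps. Moreover, gradient descent in the same metric converges nearly linearly if its steps are chosen adaptively \cite{DDJ}. A rate for CG has to come from the iteration itself.

\subsection{The Burer--Monteiro conjugate gradient method}
Write $G_k=\nabla F(Y_k)$, and let $|\cdot|$ be the Frobenius norm. The Polak--Ribi\`ere method (PR+) is
\begin{equation}\label{CG}
\begin{gathered}
\eta_0=-G_0,\qquad Y_{k+1}=Y_k+t_k\eta_k,\qquad \eta_{k+1}=-G_{k+1}+\beta_{k+1}\eta_k,\\
\beta_{k+1}=\max\Big\{0,\frac{\ip{G_{k+1},G_{k+1}-G_k}}{|G_k|^2}\Big\}.
\end{gathered}
\end{equation}
Two forms of exact line search appear in \cite{ZHVZ}, and we treat both:
\begin{itemize}
\item[(L1)] $t_k$ is a global minimizer of $t\mapsto F(Y_k+t\eta_k)$;
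\item[(L2)] $t_k$ is the smallest positive stationary point of this function.
\end{itemize}

\subsection{Main results: matching bounds on an open set of initial points}
\begin{assm}\label{assm}
The function $f$ is $C^\infty$ on the Hermitian matrices, $\hat X=\hat Y\hat Y^*$ has rank $r$ with $1\le r<p\le n$, and $\nabla f(\hat X)=0$. There is $A>0$ such that
\[
f(X)-f(\hat X)\ge\tfrac A2|X-\hat X|^2\quad\text{for every PSD matrix $X$ of rank at most $p$.}
\]
The Hessian $\nabla^2F(\hat Y)$ has at least two distinct positive eigenvalues.
\end{assm}
Let $B$ be a constant with $f(X)-f(\hat X)\le\frac B2|X-\hat X|^2$ for all such $X$ near $\hat X$. It exists by smoothness.

\begin{thm}\label{main}
Let Assumption \ref{assm} hold. Use (L1), or use (L2) and suppose that $B<9A$. There are constants $0<c<C$ and an open set $\mathcal U\subset\mathbb C^{n\times p}$, whose closure contains every global minimizer of $F$, with the following property. For every $Y_0\in\mathcal U$, the iteration \eqref{CG} does not terminate, all $\beta_k$ are positive, and $Y_k$ converges to a minimizer. For all sufficiently large $k$, the matrices $X_k=Y_kY_k^*$ satisfy
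\[
\frac c{k^4}\le f(X_k)-f(\hat X)\le\frac C{k^4},\qquad
\frac c{k^2}\le|X_k-\hat X|\le\frac C{k^2},\qquad
\frac c{k^{5/2}}\le|G_k|\le\frac C{k^{5/2}},
\]
and $c\le t_k\le C$.
\end{thm}

The constants do not depend on $Y_0$. Within $\mathcal U$, starting closer to the minimizer therefore cannot improve the asymptotic error by more than a fixed factor.

For $f(X)=\frac12|\mathcal A(X-\hat X)|^2$, the growth condition holds whenever the kernel of the linear map $\mathcal A$ contains no nonzero Hermitian matrix of rank at most $p+r$. For the eigenvalue problem $f(X)=\frac12|X-\hat X|^2$, the first test in \cite{ZHVZ}, we have $A=B=1$. In that case $\nabla^2F(\hat Y)$ has the eigenvalues $2\sigma_1(\hat X)$ and $4\sigma_1(\hat X)$. So the theorem covers every instance of it with $1\le r<p$, with either line search.

The same proof gives a result on nonlinear CG for general functions.

\begin{thm}\label{general}
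Let $F\in C^\infty(\mathbb R^N)$ satisfy $F(\hat Y)=0$ and $F(Y)\ge a\min\{|Y-\hat Y|^4,1\}$ for some $a>0$. Suppose that $\nabla^2F(\hat Y)$ is singular and has at least two distinct positive eigenvalues. There is an open set, with $\hat Y$ in its closure, from every point of which \eqref{CG} with (L1) gives
\[
F(Y_k)=\Theta(k^{-4}),\qquad|Y_k-\hat Y|=\Theta(k^{-1}),\qquad|G_k|=\Theta(k^{-5/2}).
\]
\end{thm}
Examples are $y_1^2+2y_2^2+y_3^4$ and Powell's singular function \cite{MGH},
\[
(y_1+10y_2)^2+5(y_3-y_4)^2+(y_2-2y_3)^4+10(y_1-y_4)^4.
\]

\subsection{Related work}
For constant-step gradient descent with an overestimated rank, sublinear upper bounds are given in \cite{ZKHC} and a lower bound of order $k^{-2}$ for the squared error in \cite{XDD}. See \cite{CZZ} for the regularized asymmetric problem and \cite{Ding} for growth properties of factored semidefinite programs. A damped preconditioner restores linear convergence \cite{ZFZ}. Davis, Drusvyatskiy and Jiang \cite{DDJ} showed that, under quartic growth, short gradient steps interlaced with Polyak steps locally reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations. As they do, we separate quadratic from quartic variables by the Morse lemma with parameters.

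The classical rate theory of nonlinear CG assumes a nonsingular Hessian. With restarts, the method is $N$-step quadratically convergent in dimension $N$ \cite{Cohen}. Without restarts and with a nonstandard first direction, it may converge only linearly even on a quadratic, as shown by Crowder and Wolfe \cite{CW} and Powell \cite{P76}. These two papers are the closest predecessors of our result. Worst-case bounds for strongly convex functions are given in \cite{DFST}, and examples of nonconvergence in \cite{P84}. For Nesterov's differential equation with enough friction, the rate $t^{-4}$ on quartic functions is known \cite{ADR}. There the friction is prescribed, whereas CG generates its own.

The map in Section \ref{sec:law} is a multicomponent McMillan map \cite{McM}, or discrete Garnier system \cite{Suris}. Its integrability is classical, and we verify the identity that we need directly. We also use the method of averaging and the standard device of adding a small cross term to the energy of a damped system \cite{HJ}.

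\subsection{Contributions}
First, we prove that the slowdown reported in \cite{ZHVZ} can be truly sublinear, and we find its exact order on an open set. No hypothesis on the iterates is made, and the cost function is not constructed for the purpose. To our knowledge, these are the first matching sublinear bounds for unrestarted Polak--Ribi\`ere CG at a degenerate minimizer.

Second, the result separates two methods that use the same metric. From $\mathcal U$, CG needs $\Theta(\epsilon^{-1/2})$ iterations to reach $|X_k-\hat X|\le\epsilon$, while the method of \cite{DDJ} needs $O(\log^2(1/\epsilon))$.

The open set that we construct is thin, and we do not prove that almost every initial point has this rate. The results concern exact arithmetic and the method without restarts.

\subsection{Organization of the paper}
Section \ref{sec:notation} fixes the notation, and Section \ref{sec:geom} gives a normal form for $F$. Section \ref{sec:law} studies the integrable map. In Section \ref{sec:trap} we construct a trapping region in which CG has the stated rate. In Section \ref{sec:entry} we show that two steps from the standard start can lead into it. Two computations are deferred to Appendix \ref{app}.

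\section{Notation}\label{sec:notation}
All spaces are real Euclidean spaces. For complex matrices, $\ip{Y,Y'}=\Re\tr(Y^*Y')$. The adjoint of a real-linear map $J$ is $J^T$. We assume $\min F=0$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $F$. A subscript $+$ refers to the next iterate, and $\Delta$ denotes an increment.

It is convenient to rescale \eqref{CG}. Put
\[
D_k=-\frac{\eta_k}{|G_k|^2},\qquad s_k=t_k|G_k|^2,\qquad\tau_k=\frac1{|G_{k+1}|^2},\qquad\theta_k=1-\tau_k\ip{G_{k+1},G_k}.
\]
As long as $\theta_k>0$, the method reads
\begin{equation}\label{norm}
Y_{k+1}=Y_k-s_kD_k,\qquad D_{k+1}=\theta_kD_k+\tau_kG_{k+1}.
\end{equation}
Exact line search and the definition of $\theta_k$ give
\begin{equation}\label{orth}
\ip{G_{k+1},D_k}=0,\qquad\ip{G_k,D_k}=1,\qquad\ip{G_{k+1}-G_k,D_{k+1}}=0.
\end{equation}
A \emph{state} is a pair $(Y,D)$ with $\ip{\nabla F(Y),D}=1$.

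\section{The geometry of $F$ near a degenerate minimizer}\label{sec:geom}
For \eqref{BM}, we take $\hat Y=[\hat Y_1,0]$ with $\hat Y_1\in\mathbb C^{n\times r}$.

\begin{lem}\label{normal}
In the setting of either theorem, there are a subspace $\mathcal Z\ne\{0\}$ and smooth maps $x(Y)\in\mathbb R^d$ and $z(Y)\in\mathcal Z$, defined near $\hat Y$ and vanishing there, whose Jacobians $J_x,J_z$ satisfy the following.
\begin{itemize}
\item[(a)] $F=\frac12|x|^2+\varphi(z)$. Here $\varphi$ is smooth and $\varphi(z)=\varphi_4(z)+O(|z|^5)$, with a quartic form $\varphi_4$ that is positive on $\mathcal Z\setminus\{0\}$.
\item[(b)] $H=J_xJ_x^T$ is positive definite, and the eigenvalues of $\hat H=H(\hat Y)$ are the positive eigenvalues of $\nabla^2F(\hat Y)$. Also, $J_z(\hat Y)$ is the orthogonal projector $\Pi$ onto $\mathcal Z$.
\item[(c)] $J_zJ_z^T=I+O(|x|+|z|)$ and $J_xJ_z^T=O(|x|+|z|)$.
\item[(d)] If $F(Y)$ is small, $\dist(D,\mathcal Z)\le|D|/4$ and $F(Y-tD)\le F(Y)$, then $|tD|\lesssim F(Y)^{1/4}$.
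\end{itemize}
\end{lem}

\begin{proof}
For Theorem \ref{general}, let $\mathcal Z=\ker\nabla^2F(\hat Y)$, and write $Y=\hat Y+a+z$ with $z\in\mathcal Z$ and $a\perp\mathcal Z$. The Hessian in $a$ is positive definite. The Morse lemma with parameters \cite[Lemma C.6.1]{Hor} gives a local diffeomorphism $(a,z)\mapsto(x,z)$ with $F=\frac12|x|^2+\varphi(z)$. The growth condition gives $\varphi\gtrsim|z|^4$. Since the Hessian of $F$ vanishes on $\mathcal Z$, both $\partial_zx(0)$ and $\nabla^2\varphi(0)$ vanish. The cubic part of $\varphi$ vanishes because $\varphi\ge0$. This proves (a)--(c), and (d) follows from the growth condition.

For Theorem \ref{main}, the minimizers form the manifold $\mathcal S=\{\hat YO:O\text{ unitary}\}$. Its normal space at $\hat Y$ is
\[
\mathcal N=\{[a,Z]:\hat Y_1^*a\text{ is Hermitian},\ \hat Y_1^*Z=0\}.
\]
Let $\mathcal Z$ be the subspace $a=0$. For $Y=\hat Y+[a,Z]$ with $[a,Z]\in\mathcal N$,
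\begin{equation}\label{split}
YY^*-\hat X=(\hat Y_1a^*+a\hat Y_1^*)+ZZ^*+aa^*.
\end{equation}
The first term has squared norm $2|a\hat Y_1^*|^2+2|\hat Y_1^*a|^2\asymp|a|^2$ and is orthogonal to the second. Hence $F\asymp|a|^2+|Z|^4$ near $\hat Y$, and the previous paragraph defines $x,z$ on $\hat Y+\mathcal N$.

To extend them, let $\hat YO(Y)$ be the point of $\mathcal S$ nearest to $Y$, with $O(Y)$ unitary, smooth near $\hat Y$, and $O(\hat Y)=I$. Compose $x,z$ with the map $Y\mapsto YO(Y)^*\in\hat Y+\mathcal N$, which preserves $F$. At a point of $\mathcal S$, its derivative is the projection onto the normal space followed by an isometry onto $\mathcal N$. So $J_zJ_z^T=I$ and $J_xJ_z^T=0$ on $\mathcal S$. This gives (c), since $\dist(Y,\mathcal S)\asymp|x|+|z|$.

Finally, let $P$ be the orthogonal projector onto $\ker\hat X$. For every $Y$,
\[
|PY|^2=\tr\big(P(YY^*-\hat X)P\big)\lesssim F(Y)^{1/2}.
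\]
Since $|PD|\ge|\Pi D|\ge|D|/2$, this proves (d).
\end{proof}

Multiplying $F$ by a positive constant does not change the iterates. So we may assume $\min_{|u|=1}\varphi_4(u)=\frac14$. Define
\[
\mathcal R=\{(u,u):u\in\mathcal Z,\ |u|=1,\ \varphi_4(u)=\tfrac14\}.
\]
For $(u,u)\in\mathcal R$, minimality and homogeneity give
\begin{equation}\label{ray}
\nabla\varphi_4(u)=u,\qquad\nabla^2\varphi_4(u)u=3u,\qquad\varphi_4'''(u)[u,u,u]=6.
\end{equation}

\section{A conservation law for the conjugate gradient recurrence}\label{sec:law}

\subsection{The invariants}
Fix a positive definite $H$ and numbers $\gamma,\rho\ge0$. Define $T(x,y)=(\tilde x,\tilde y)$ on $\mathbb R^d\times\mathbb R^d$ by
\begin{equation}\label{T}
\tilde x=x-\tilde sy,\quad\tilde s=\frac1{|y|^2+\rho^2},\qquad
\tilde y=y+\tilde\tau H\tilde x,\quad\tilde\tau=\frac1{\ip{\tilde x,H\tilde x}+\gamma^2}.
\end{equation}
This will approximate \eqref{norm} in the quadratic variables. The quartic variables enter through their slope $\gamma$ and their curvature $\rho^2$ along the search direction. Direct computation gives
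\begin{equation}\label{Tid}
\ip{\tilde x,\tilde y}=\ip{x,y}+\tilde s\rho^2-\tilde\tau\gamma^2,\qquad
|\tilde x|^2=|x|^2+\tilde s\,(1-2\ip{x,y}-\tilde s\rho^2).
\end{equation}

\begin{lem}\label{cons}
With $R=(H-\lambda I)^{-1}$, put
\[
\mathsf a=\ip{x,HRx}-\gamma^2/\lambda,\qquad\mathsf b=\ip{x,HRy}-\tfrac12,\qquad\mathsf c=\lambda\ip{y,Ry}-\rho^2.
\]
The map $T$ preserves the rational function $\mathcal I(\lambda)=\mathsf b^2-\mathsf a\mathsf c$. In particular, it preserves
\begin{equation}\label{W}
W=(\tfrac12-\ip{x,y})^2+\gamma^2\ip{y,H^{-1}y}+\rho^2|x|^2.
\end{equation}
\end{lem}
\begin{proof}
Let $\mathsf a'$ be the value of $\mathsf a$ at $\tilde x$, and let $\mathsf b'=\ip{\tilde x,HRy}+\frac12$. Since $HR=I+\lambda R$, we have $\ip{y,HRy}=1/\tilde s+\mathsf c$ and $\ip{\tilde x,H^2R\tilde x}=1/\tilde\tau+\lambda\mathsf a'$. Therefore
\begin{equation}\label{half}
\begin{gathered}
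\mathsf a'=\mathsf a-2\tilde s\mathsf b+\tilde s^2\mathsf c,\qquad\mathsf b'=\mathsf b-\tilde s\mathsf c,\\
\tilde{\mathsf a}=\mathsf a',\qquad\tilde{\mathsf b}=\mathsf b'+\tilde\tau\lambda\mathsf a',\qquad\tilde{\mathsf c}=\mathsf c+2\tilde\tau\lambda\mathsf b'+\tilde\tau^2\lambda^2\mathsf a'.
\end{gathered}
\end{equation}
Each line preserves the discriminant. The number $W$ is the constant term of the Laurent series of $\mathcal I$ at $\lambda=0$.
\end{proof}

\subsection{A level set on which odd functions average to zero}
Let $T_0$ and $\mathcal I_0$ be the map and its invariant for $H=\hat H$ and $\gamma=\rho=0$. Fix two distinct eigenvalues $\lambda_1,\lambda_2$ of $\hat H$, to be chosen in Section \ref{sec:entry}. Define
\[
\mathcal I_*(\lambda)=\frac14-\frac{\lambda_1\lambda_2}{4(\lambda-\lambda_1)(\lambda-\lambda_2)},\qquad
\mathcal T=\{(x,y):|x|=1,\ \mathcal I_0=\mathcal I_*\}.
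\]

\begin{lem}\label{level}
The set $\mathcal T$ is compact and $T_0$-invariant. On it, $\ip{y,\hat H^{-1}y}$ equals a constant $\Lambda>0$, and
\begin{equation}\label{two}
\ip{x,y}=\tfrac12,\qquad\ip{x,\hat Hy}=|y|^2\ip{x,\hat Hx}.
\end{equation}
The second identity is equivalent to $\ip{\tilde x,\hat Hx}=0$. Conversely, if $|x|=1$, \eqref{two} holds, and $x,y$ lie in a plane spanned by eigenvectors for $\lambda_1$ and $\lambda_2$, then $(x,y)\in\mathcal T$.
\end{lem}
\begin{proof}
The identities \eqref{two} say that $\mathcal I_0(0)=0$ and that $\mathcal I_0=\frac14+O(\lambda^{-2})$ at infinity. Both hold for $\mathcal I_*$. On $\mathcal T$ we also have $-\ip{y,\hat H^{-1}y}=\mathcal I_0'(0)=\mathcal I_*'(0)$, which gives $\Lambda$ and compactness. Invariance follows from Lemma \ref{cons} and \eqref{Tid}. In the converse, $\mathcal I_0$ has at most simple poles at $\lambda_1,\lambda_2$ and no other poles. The two conditions at $0$ and $\infty$ determine its two residues.
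\end{proof}

\begin{lem}\label{avg}
Let $\omega_j=(x_j,y_j)=T_0^j\omega_0$. Uniformly in $\omega_0\in\mathcal T$,
\[
\sum_{j<K}(\tilde\tau_j/\Lambda-\tilde s_j)=O(1),\qquad\lim_{K\to\infty}\frac1K\sum_{j<K}g(\omega_j)=0
\]
for every continuous function $g$ on $\mathcal T$ with $g(-\omega)=-g(\omega)$.
\end{lem}
\begin{proof}
The first sum telescopes, since the increment of $\ip{x,\hat H^{-1}y}$ is $\tilde\tau-\Lambda\tilde s$.

The function $\mathcal I_0=\mathcal I_*$ has no double poles. By the equality case of the Cauchy--Schwarz inequality, the components of $x$ and $y$ in each eigenspace of $\hat H$ lie on a common line. The map $T_0$ preserves this line.

Consider an eigenvalue $\lambda_0\notin\{\lambda_1,\lambda_2\}$, and suppose that the coordinates $(\xi,\eta)$ of $(x,y)$ on its line are not both zero. This then holds along the whole orbit. Near $\lambda_0$,
\[
(\mathsf a,\mathsf b,\mathsf c)=\frac{\lambda_0}{\lambda_0-\lambda}(\xi^2,\xi\eta,\eta^2)+(\mathsf a_0,\mathsf b_0,\mathsf c_0)+O(\lambda-\lambda_0).
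\]
The residue of $\mathcal I_0$ vanishes, so $\mathsf c_0\xi^2-2\mathsf b_0\xi\eta+\mathsf a_0\eta^2=0$. Equivalently, there is a real number $\mu$ with
\[
\mathsf b_0\xi-\mathsf a_0\eta=\mu\xi,\qquad\mathsf c_0\xi-\mathsf b_0\eta=\mu\eta.
\]
It is bounded on $\mathcal T$, since $\mu^2=\mathsf b_0^2-\mathsf a_0\mathsf c_0$.

By the first line of \eqref{half}, these equations remain true, with the same $\mu$, for $\mathsf a_0',\mathsf b_0',\mathsf c_0$ and $(\tilde\xi,\eta)$, where $\tilde\xi=\xi-\tilde s\eta$. The second half of the step gives
\[
\tilde\eta=\eta+\tilde\tau\lambda_0\tilde\xi,\qquad\tilde{\mathsf a}_0=\mathsf a_0',\qquad\tilde{\mathsf b}_0=\mathsf b_0'+\tilde\tau\lambda_0(\mathsf a_0'-\tilde\xi^2).
\]
If $\tilde\xi\ne0$, the first equation for $\mu$ yields
\[
\tilde\mu=\mu-\tilde\tau\lambda_0\tilde\xi^2.
\]
If $\tilde\xi=0$, then $\mathsf a_0'=0$ and $\tilde\mu=-\mathsf b_0'=\mu$, so the same formula holds. Let $x^\perp$ denote the component of $x$ orthogonal to the eigenspaces of $\lambda_1,\lambda_2$. Summing over $j$ and $\lambda_0$, we obtain $\sum_{j\ge0}|x_j^\perp|^2=O(1)$.

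Now suppose that $x_0^\perp=x_1^\perp=0$. Then the orbit lies in a plane. The unit vectors $x_0$ and $x_2$ are both $\hat H$-orthogonal to $x_1$, so $x_2=\pm x_0$. Moreover,
\[
\ip{y_1,x_0-x_1}=\tilde s_0|y_0|^2-\tilde\tau_0\ip{x_1,\hat Hx_1}=0.
\]
Thus $x_1-x_2$ is orthogonal to $x_0-x_1\ne0$, which excludes $x_2=x_0$. Hence $x_{j+2}=-x_j$ for all $j$. Since $y_j=(x_j-x_{j+1})/|x_j-x_{j+1}|^2$, we get $\omega_2=-\omega_0$.

By compactness, for each $\chi>0$ there is therefore $C_\chi$ such that every orbit in $\mathcal T$ satisfies
\[
|g(\omega_j)+g(\omega_{j+2})|\le\chi+C_\chi(|x_j^\perp|^2+|x_{j+1}^\perp|^2).
\]
Averaging over $j<K$ finishes the proof.
\end{proof}

\section{A trapping region for the conjugate gradient method}\label{sec:trap}

\subsection{Admissible states}
For a state $(Y,D)$ near $\hat Y$, evaluate $x,z,H,J_x,J_z$ at $Y$ and put
\begin{gather*}
y=J_xD,\quad w=J_zD,\quad\zeta=|z|,\quad\gamma=|\nabla\varphi(z)|,\quad\rho^2=\ip{w,\nabla^2\varphi(z)w},\quad\omega=(x/|x|,\,|x|y),\\
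\eps=\tfrac12-\ip{x,y}=\ip{\nabla\varphi(z),w}-\tfrac12,\qquad V_1=\gamma^2\ip{y,H^{-1}y},\qquad V_2=\rho^2|x|^2,\\
V=V_1+V_2,\qquad W=\eps^2+V,\qquad E=V\sqrt W.
\end{gather*}
The two formulas for $\eps$ agree because $\ip{\nabla F(Y),D}=1$. The quantity $E$ will be the size of the errors made in one step.

\begin{defn}
A state with $x\ne0$ and $z\ne0$ is \emph{$\delta$-admissible} if each of
\[
|Y-\hat Y|,\qquad\zeta^3/|x|,\qquad|x|/\zeta^2,\qquad\dist(\omega,\mathcal T),\qquad\dist\big((z/\zeta,D/|D|),\mathcal R\big)
\]
is at most $\delta$.
\end{defn}
In such a state, the quartic variables dominate the cost and the search direction, while the quadratic variables dominate the gradient. For small $\delta$ we have $\eps=O(\delta)$. So by \eqref{ray}, for some $(u,u)\in\mathcal R$,
\begin{equation}\label{size1}
z=\zeta(u+O(\delta)),\quad\nabla\varphi(z)=\zeta^3(u+O(\delta)),\quad w=\frac{u+O(\delta)}{2\zeta^3},\quad\rho^2=\frac{3+O(\delta)}{4\zeta^4}.
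\end{equation}
Consequently,
\begin{equation}\label{size2}
|y|\asymp\frac1{|x|},\quad|D|\asymp\frac1{\zeta^3},\quad V_1\asymp\frac{\zeta^6}{|x|^2},\quad V_2\asymp\frac{|x|^2}{\zeta^4},\quad\zeta\asymp\sqrt{V_1V_2}\le V\le W\lesssim\delta^2.
\end{equation}

\begin{thm}\label{trap}
There is $\delta_0>0$ such that the iteration \eqref{norm}, started at any $\delta_0$-admissible state, continues forever with $\theta_k>0$, under either line search. The sequence $Y_k$ converges, $\sum_k|\theta_k-1|<\infty$, and for all large $k$,
\[
\zeta_k\asymp k^{-1},\qquad|G_k|\asymp|x_k|\asymp k^{-5/2},\qquad F(Y_k)\asymp k^{-4},\qquad F(Y_k)-F(Y_{k+1})\asymp s_k\asymp k^{-5}.
\]
\end{thm}

\subsection{Estimates for one step and for a block of steps}
In this section and in Appendix \ref{app}, $o(1)$ tends to zero uniformly as $\delta\to0$, with any block length $K$ held fixed.

\begin{lem}\label{one}
Let $(Y,D)$ be $\delta$-admissible, with $\delta$ small.

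(i) The two line searches agree. We have $s\asymp1/\tau\asymp|x|^2$, $F(Y)-F(Y_+)=(\frac12+o(1))s$, $\theta=1+O(\delta)$ and $\omega_+=T_0\omega+O(\delta)$. The next state is $O(\delta)$-admissible.

(ii) Suppose also that $(Y,D)$ is the successor of a $\delta$-admissible state. Let $(\tilde x,\tilde y)$ be given by \eqref{T} with the current $H,\gamma,\rho$, and put
\[
e=\tfrac12(\theta-1)+\tau\ip{J_xJ_z^T\nabla\varphi(z),x_+}.
\]
Then
\begin{gather}
|e|+|\theta-1|+|Y_+-Y|+\frac{|x_+-\tilde x|}{|x|}+\frac{|y_+-\tilde y|}{|y|}\lesssim E,\label{e1}\\
\Delta z=-sw+O(E\zeta),\qquad\Delta w=\tau\nabla\varphi(z)+O(E|w|),\label{e2}\\
\Delta\log\zeta=-(\tfrac23+o(1))s\rho^2,\label{e3}\\
\Delta\log\gamma^2=-4s\rho^2+o(V),\qquad\Delta\log\rho^2=4\tau\gamma^2-\tfrac43s\rho^2+o(V),\label{e4}\\
\Delta\eps=\tau\gamma^2-s\rho^2+e+O(VW),\qquad\Delta V_2=2\eps s\rho^2+O(V^2),\label{e5}\\
\Delta W=2\eps e-4s\rho^2V_1+(4\tau\gamma^2-\tfrac43s\rho^2)V_2+o(VW).\label{e6}
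\end{gather}
Each of $|x|,\zeta,V_1,V_2,W$ changes by a factor $1+o(1)$.
\end{lem}

The term $2\eps e$ in \eqref{e6} can be as large as the other terms. Its leading part is odd in $\omega$, so Lemma \ref{avg} removes it over a block of steps.

\begin{lem}\label{block}
For every $\chi>0$ there is $K$ such that the following holds for all small $\delta$. Suppose that the states $k-1,\dots,k+K-1$ are $\delta$-admissible, and put $\nu=\sum_{j=k}^{k+K-1}s_j/|x_j|^2\asymp K$. Then the increments from $k$ to $k+K$ satisfy
\begin{align*}
|\Delta\eps-\nu(V_1-V_2)|&\le\chi\nu V,&|\Delta\log\zeta+\tfrac23\nu V_2|&\le\chi\nu V,\\
|\Delta V_2-2\nu\eps V_2|&\le\chi\nu V\sqrt W,&|\Delta W+\tfrac43\nu V_2^2|&\le\chi\nu VW,
\end{align*}
where all other quantities are evaluated at $k$.
\end{lem}

Both lemmas are proved in Appendix \ref{app}. They describe an oscillator with energy $W$, damped by the term $-\frac43\nu V_2^2$. Its energy is always at least of order $\zeta$. We must show that the damping is strong enough to keep $W$ of that order as $\zeta$ decreases.

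\subsection{Proof of Theorem \ref{trap}}
We fix a small $\chi$, then $K$, then a small $\delta$, and finally $\delta_0\ll\delta$. Give the starting state the index $-1$. By Lemma \ref{one}(i), state $0$ is $O(\delta_0)$-admissible, so $W_0\lesssim\delta_0^2$.

Assume that the states $-1,\dots,\ell$ are $\delta$-admissible. In Steps 1--4 we prove that state $\ell+1$ is also $\delta$-admissible. Divide the steps $0,\dots,\ell$ into blocks of length $K$ and a shorter remainder.

\medskip\noindent\emph{Step 1: the energy.} Define
\[
L=\log\frac W\zeta-\frac\eps9-\frac{4\eps V_2}{9W}=\log\frac W\zeta+O(\delta).
\]
By Lemma \ref{block} and $\eps^2=W-V_1-V_2$, the increments over a block are, up to errors $(O(\chi)+o(1))\nu V$,
\[
\Delta\log\frac W\zeta=\nu\Big(\frac23V_2-\frac{4V_2^2}{3W}\Big),\quad
\Delta\eps=\nu(V_1-V_2),\quad
\Delta\frac{\eps V_2}W=\nu\Big(2V_2-\frac{V_1V_2+3V_2^2}W\Big).
\]
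The terms $V_2^2/W$ cancel in $\Delta L$, and we obtain
\[
\Delta L=-\frac\nu9\Big(V-\frac{4V_1V_2}W\Big)+(O(\chi)+o(1))\nu V.
\]
By \eqref{size2}, $V_1V_2\lesssim\zeta V$. So for small $\chi$ and $\delta$ there is a constant $M$, depending only on $F$, such that
\begin{equation}\label{drop}
\Delta L\le-\nu V/20\quad\text{on every block that starts with }W\ge M\zeta.
\end{equation}
A block that starts with $W<M\zeta$ ends with $L\le\log M+1$. Within a block or the remainder, $W/\zeta$ changes by a factor $1+o(1)$. Since $W_0\gtrsim\zeta_0$, it follows that
\begin{equation}\label{Wbound}
W_k\lesssim W_0\,\zeta_k/\zeta_0\qquad(0\le k\le\ell+1).
\end{equation}

\medskip\noindent\emph{Step 2: the errors are summable.} Let $\Omega=\eps-3\log\zeta$. Over a block, $\Delta\Omega=(1+O(\chi))\nu V\in(0,1)$. Since $\zeta\asymp\exp(-\Omega/3)$, we get $\zeta_k\lesssim\zeta_0$, and so $W_k\lesssim\delta_0^2$. By \eqref{Wbound}, the sum of $E_k$ over a block is at most a constant times $\sqrt{W_0}\exp(-(\Omega-\Omega_0)/6)\,\Delta\Omega$. Comparison with an integral gives
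\begin{equation}\label{sumE}
\sum_{k=0}^{\ell}E_k\lesssim\sqrt{W_0}+KW_0^{3/2}\lesssim\delta_0.
\end{equation}
By \eqref{e1} and \eqref{size2}, the first three quantities in the definition of admissibility are $O(\delta_0)$ at state $\ell+1$.

\medskip\noindent\emph{Step 3: the quadratic variables stay near $\mathcal T$.} Evaluate $\mathcal I(\lambda)$, for $\lambda\in[-2,-1]$, at the data $(x,y,\gamma,\rho,H)$ of each state. It is unchanged if $x,\gamma$ are divided and $y,\rho$ are multiplied by one positive number. We take that number to be $|x_k|$.

After this scaling, the data at $k+1$ differ from $(\tilde x,\tilde y,H)$ by $O(E_k)$, by \eqref{e1}. The scaled numbers $\gamma^2,\rho^2$ are $O(V_k)$ and change by $O(V_k^2)$, by \eqref{e4}. Lemma \ref{cons} gives $\Delta\mathcal I=O(E_k)$. Hence $\mathcal I=\mathcal I_*+O(\delta_0)$ at state $\ell+1$, by \eqref{sumE}. By Step 2, replacing $(\gamma,\rho,H)$ with $(0,0,\hat H)$ costs another $O(\delta_0)$.

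The continuous function $\omega\mapsto\max_{[-2,-1]}|\mathcal I_0-\mathcal I_*|$ vanishes only on $\mathcal T$. The point $\omega_{\ell+1}$ lies in a fixed compact set, by Lemma \ref{one}(i). Therefore $\dist(\omega_{\ell+1},\mathcal T)\le\delta$ if $\delta_0$ is small enough, independently of $\ell$.

\medskip\noindent\emph{Step 4: the quartic variables stay near $\mathcal R$.} Put $u=z/\zeta$ and $\hat w=w/|w|$. We have
\[
\zeta^3|w|\ip{\nabla\varphi_4(u),\hat w}=\tfrac12+O(\sqrt W).
\]
Thus \eqref{e2} gives $\Delta(u,\hat w)=s\rho^2\,\Xi_1+\tau\gamma^2\,\Xi_2+O(E)$ for one step, where
\[
\Xi_1=\frac{2\ip{\nabla\varphi_4,\hat w}}{\ip{\hat w,\nabla^2\varphi_4\hat w}}\big(\ip{\hat w,u}u-\hat w,\ 0\big),\qquad
\Xi_2=\frac{2\ip{\nabla\varphi_4,\hat w}}{|\nabla\varphi_4|^2}\big(0,\ \nabla\varphi_4-\ip{\nabla\varphi_4,\hat w}\hat w\big).
\]
Here the derivatives of $\varphi_4$ are evaluated at $u$. These vector fields on the product of two unit spheres are smooth near $\mathcal R$.

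Let $v=\hat w-u$ and $\Psi(u)=\frac14\log(4\varphi_4(u))\ge0$, and let $\Gamma$ be the gradient of $\Psi$ on the sphere. Then $\nabla\varphi_4=4\varphi_4\cdot(u+\Gamma)$ and $\ip{u,\nabla^2\varphi_4u}=12\varphi_4$. So the derivatives along $\frac32(\Xi_1+\Xi_2)$ are
\[
\dot u=-v+O(|v|^2+|\Gamma|^2),\qquad\dot v=3\Gamma-2v+O(|v|^2+|\Gamma|^2).
\]
Set $Q=\frac12|v|^2+3\Psi-c_0\ip{v,\Gamma}$, with a small constant $c_0>0$. Since $\Psi$ is smooth and nonnegative, $|\Gamma|^2\lesssim\Psi$, and so $Q\asymp|v|^2+\Psi$. Near $\mathcal R$,
\[
\dot Q=-2|v|^2-3c_0|\Gamma|^2+c_0\,O\big(|v|(|v|+|\Gamma|)\big)+O\big((|v|+|\Gamma|)^3\big)\le0.
\]
By \eqref{e5}, $\tau\gamma^2=s\rho^2+\Delta\eps+O(E)$. For one step, we conclude that
\[
\Delta Q\le\Delta\eps\cdot dQ(\Xi_2)+O(E)=\Delta\big(\eps\,dQ(\Xi_2)\big)+O(E).
\]
Summation and \eqref{sumE} give $Q_{\ell+1}\lesssim\delta_0$. Hence the distance from $(u,\hat w)$ to $\mathcal R$ tends to zero with $\delta_0$, uniformly in $\ell$.

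It remains to compare $D$ with $w$. By \eqref{orth}, \eqref{e2} and $\tau\asymp V_1|w|^2$,
\[
|D_+|^2=\theta^2|D|^2+\tau,\qquad|w_+|^2=|w|^2+\tau+O(E|w|^2).
\]
So $\big||D|^2/|w|^2-1\big|$ increases by at most $O(E)$ per step, and it is $O(\delta_0)$ at state $\ell+1$. There we also have $w=\Pi D+O(\delta_0|D|)$. Since $|D-\Pi D|^2=|D|^2-|\Pi D|^2$, it follows that $|D-w|\lesssim\sqrt{\delta_0}\,|D|$. This verifies the last condition of admissibility and closes the induction.

\medskip\noindent\emph{Step 5: the rate.} All states are now $\delta$-admissible. By \eqref{e1} and \eqref{sumE}, $Y_k$ converges and $\sum|\theta_k-1|<\infty$.

We have $\sum V_k=\infty$. Otherwise \eqref{e3} would bound $\zeta_k$ away from zero, and then $V_k\gtrsim\zeta_k$ would not be summable. By \eqref{drop}, some block starts with $W<M\zeta$. From then on $W\lesssim\zeta$, with a constant independent of the starting state. By \eqref{size2},
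\[
V_1\asymp V_2\asymp\zeta,\qquad|x|^2\asymp\zeta^5.
\]
Now \eqref{e3} gives $1/\zeta_{k+1}-1/\zeta_k\asymp1$, so $\zeta_k\asymp1/k$ for large $k$. The remaining claims follow from $F\asymp\zeta^4$, $|G|\asymp|x|$ and Lemma \ref{one}(i). \qed

\section{Entering the region from the standard start}\label{sec:entry}
The standard start has $D_0$ parallel to $G_0$, so it is not admissible. We use one long step in the quartic variables, followed by a step that almost annihilates the quadratic variables. The Polak--Ribi\`ere coefficient then rescales the direction so that $\eps$ is small.

Fix $(u,u)\in\mathcal R$ and let $q=\frac12x''(\hat Y)[u,u]$. If $q\ne0$, let $e_1$ be a nonzero projection of $q$ onto an eigenspace of $\hat H$, normalized to unit length. If $q=0$, let $e_1$ be any unit eigenvector. Let $\lambda_1$ be its eigenvalue and $\mathcal E$ its eigenspace. Let $e_2$ be a unit eigenvector with eigenvalue $\lambda_2\ne\lambda_1$. These two eigenvalues define $\mathcal T$.

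\begin{prop}\label{entry}
Use (L1), or use (L2) and suppose that $|q|^2<4$. For every $\delta_0>0$ there is an open set of points $Y_0$, with $\hat Y$ in its closure, for which $\theta_0,\theta_1>0$ and $(Y_2,D_2)$ is $\delta_0$-admissible.
\end{prop}

\begin{proof}
\emph{A scaling limit.} We say that a sequence of states, with scales $h\to0$, has \emph{profile} $(\bar x,\bar y,\bar z,\bar w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times(0,\infty)$ if
\[
h^{-2}x\to\bar x,\qquad h^2y\to\bar y,\qquad h^{-1}(Y-\hat Y)\to\bar zu,\qquad h^3D\to\bar wu.
\]
Put $\bar x(t)=\bar x-t\bar y+t^2\bar w^2q$. By Taylor's theorem, $h^{-4}F(Y-h^4tD)$ converges in $C^1$ on compact intervals to
\[
\psi(t)=\tfrac12|\bar x(t)|^2+\tfrac14(\bar z-t\bar w)^4.
\]
Suppose that $\psi$ has a unique global minimizer $t_*>0$. For (L2), suppose also that $\psi'<0$ on $[0,t_*)$. Then $s/h^4\to t_*$. For (L1) this uses Lemma \ref{normal}(d), which keeps $s/h^4$ bounded.

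Let $\bar x_+=\bar x(t_*)$. Since $h^{-2}G\to J_x(\hat Y)^T\bar x$, the next states have the profile with this $\bar x_+$ and
\begin{equation}\label{profile}
\bar y_+=\bar\theta(\bar y-2t_*\bar w^2q)+\frac{\hat H\bar x_+}{\ip{\bar x_+,\hat H\bar x_+}},\quad
\bar z_+=\bar z-t_*\bar w,\quad\bar w_+=\bar\theta\bar w,\quad
\bar\theta=1-\frac{\ip{\bar x_+,\hat H\bar x}}{\ip{\bar x_+,\hat H\bar x_+}},
\end{equation}
provided that $\bar x_+\ne0$ and $\bar\theta>0$.

\medskip\noindent\emph{The initial profile.} Suppose that $(Y_0-\hat Y)/h\to u$ and $x(Y_0)/h^4\to\xi$. The smooth map $J_xJ_z^T$ vanishes at $\hat Y$. Hence
\[
h^{-3}G_0\to u,\qquad h^{-4}J_xG_0\to\hat H\xi+\xi_0,
\]
where $\xi_0$ depends only on $F$ and $u$. So the standard start $D_0=G_0/|G_0|^2$ has profile $(0,\bar y_0,1,1)$ with $\bar y_0=\hat H\xi+\xi_0$. We can prescribe $\bar y_0$ freely by choosing $\xi$.

\medskip\noindent\emph{The first step.} Put $\hat q=q/\ip{q,e_1}-e_1$ if $q\ne0$, and $\hat q=0$ otherwise. Then $\hat q\perp\mathcal E$. Let $\varkappa=\sqrt{\lambda_1/\lambda_2}$, and let $b\in\mathcal E^\perp$ solve
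\[
(I-\hat H/\lambda_1)b+\hat q=\varkappa e_2.
\]
Let $\mu>0$ be small and $m=\mu^3$. In this proof, $o(\cdot)$ refers to $\mu\to0$. Define $\bar x_1=\alpha(e_1+mb)$, where $\alpha$ is the positive solution of
\begin{equation}\label{alpha}
m=(1-\mu)\ip{q,\bar x_1}+\frac{|\bar x_1|^2}{1-\mu}.
\end{equation}
Thus $\alpha\sim m/\ip{q,e_1}$ if $q\ne0$, and $\alpha\sim\sqrt m$ if $q=0$. Choose
\[
\bar y_0=(1-\mu)q-\frac{\bar x_1}{1-\mu}.
\]
Then $\bar x(1-\mu)=\bar x_1$, and \eqref{alpha} says that $\psi'(1-\mu)=0$.

We check that $t_*=1-\mu$ meets the conditions on the line search. If $q=0$, then $\psi$ is strictly convex. If $q\ne0$, the quartic $\psi$ tends, as $\mu\to0$, to
\[
\psi_0(t)=\tfrac12|q|^2t^2(1-t)^2+\tfrac14(1-t)^4.
\]
Its unique global minimizer $t=1$ is nondegenerate. Moreover,
\[
\psi_0'(t)=(1-t)\big(|q|^2t(1-2t)-(1-t)^2\big)
\]
is negative on $[0,1)$ when $|q|^2<4$, because $4t(1-2t)\le(1-t)^2$. So the conditions hold for small $\mu$.

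Now \eqref{profile} gives $\bar\theta_0=1$, $\bar z_1=\mu$, $\bar w_1=1$ and, in both cases,
\[
\alpha\bar y_1=(1-m)e_1+m(\hat Hb/\lambda_1-\hat q)+o(m).
\]

\medskip\noindent\emph{The second step.} This time $\psi(0)\to0$, so the global minimizers of $\psi$ lie in $[-1,1]$. On that interval $\psi''=\alpha^{-2}(1+o(1))$, so $\psi$ is strictly convex there. For $t=\alpha^2(1+m\sigma)$ with $\sigma$ bounded,
\[
\bar x(t)=\alpha m\big((1-\sigma)e_1+\varkappa e_2+o(1)\big),\qquad\psi'(t)=m(\sigma-2+o(1)).
\]
Both line searches therefore select $\sigma=2+o(1)$. Using $\varkappa^2\lambda_2=\lambda_1$ in \eqref{profile}, we find
\[
\frac{\bar x_2}{\alpha m}\to-e_1+\varkappa e_2,\qquad\bar w_2=\bar\theta_1\sim\frac1{2m},\qquad\alpha m\,\bar y_2\to\frac{e_2}{2\varkappa},\qquad\bar z_2\sim\mu.
\]
The pair $(-e_1+\varkappa e_2,\ e_2/(2\varkappa))$ satisfies \eqref{two}; both sides of the second identity equal $\lambda_2/2$. By Lemma \ref{level}, its normalization lies in $\mathcal T$. Also $|\bar x_2|/\bar z_2^2=O(\alpha\mu)$.

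Fix $\mu$ so small that $|\bar x_2|/\bar z_2^2$ and the distance from $(\bar x_2/|\bar x_2|,|\bar x_2|\bar y_2)$ to $\mathcal T$ are less than $\delta_0$. As $h\to0$, the other three quantities in the definition of admissibility tend to zero.

\medskip\noindent\emph{The open set.} The argument applies to every sequence of initial points with the limits $u$ and $\xi$ chosen above. Hence, for some $c_1>0$, the conclusion holds on all of
\[
\Big\{Y:\ 0<h:=|Y-\hat Y|<c_1,\quad\big|h^{-1}(Y-\hat Y)-u\big|<c_1,\quad\big|h^{-4}x(Y)-\xi\big|<c_1\Big\}.
\]
This set is open. It has $\hat Y$ in its closure by the implicit function theorem, since $J_x(\hat Y)$ is surjective and $J_x(\hat Y)u=0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{general}]
For (L1), combine Proposition \ref{entry} and Theorem \ref{trap}. In Theorem \ref{general}, $|Y_k-\hat Y|\asymp\zeta_k$. In Theorem \ref{main}, $|X_k-\hat X|\asymp F(Y_k)^{1/2}$ and $t_k=s_k/|G_k|^2\asymp1$. The iteration commutes with right multiplication by unitary matrices, so we let $\mathcal U$ be the union of the images of the open set just constructed.

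For (L2), we must check that $B<9A$ implies $|q|^2<4$. We have
\[
t^4(\tfrac12|q|^2+\tfrac14)+o(t^4)=F(\hat Y+tu)\le\tfrac B2t^4|uu^*|^2\qquad(t\to0).
\]
The value $\varphi(tu)=\frac14t^4+o(t^4)$ is taken at a point of $\hat Y+\mathcal N$ with $a=O(t^2)$. The orthogonality in \eqref{split} thus gives $\frac14\ge\frac A2|uu^*|^2$. Hence $1+2|q|^2\le B/A<9$.
\end{proof}

\begin{rem}
With the parameters above small enough, every step decreases $F$ by at least $s_k/5$. Indeed, the ratio of the decrease to $s_k$ is close to $\frac14$ in the first step and close to $\frac12$ afterwards. The Armijo test with constant $10^{-4}$ used in \cite{ZHVZ} therefore accepts every step.
\end{rem}

\begin{rem}
In Theorem \ref{main}, $\sigma_{r+1}(X_k)\asymp\zeta_k^2$. So for large $k$,
\[
1-\frac{F(Y_{k+1})}{F(Y_k)}\asymp\sqrt{\frac{\sigma_{r+1}(X_k)}{\sigma_1(X_k)}}.
\]
This gives a precise form, along these trajectories, to the link between conditioning and speed proposed in \cite{ZHVZ}. Also, $\beta_1\cdots\beta_k=\theta_0\cdots\theta_{k-1}|G_k|^2/|G_0|^2=\Theta(k^{-5})$, as for a momentum schedule $1-5/k$.
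\end{rem}

\section{Conclusion}
We have proved that Burer--Monteiro CG with an overestimated rank converges at the exact order $k^{-4}$ from an open set of initial points accumulating at the minimizer, and that the same happens at isolated degenerate minimizers with quartic growth. An approximate conservation law keeps the quadratic variables oscillating. They continue to dominate the gradient, so the line search never takes the long step that the quartic variables need.

Two questions remain open. One is whether almost every trajectory that converges to such a minimizer eventually enters a regime of this kind. The other is to find general conditions under which CG for the other two metrics in \cite{ZHVZ} converges linearly to a rank-deficient minimizer.

\appendix
\section{Proof of lemmas}\label{app}
We use \eqref{size2} throughout. In particular, $V^2$, $V_2^{3/2}$ and $\zeta\sqrt{V_1}$ are $O(E)$, and $E=o(V)$.

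\subsection{Proof of Lemma \ref{one}}
\emph{The line search.} Let $x(t),z(t),y(t),w(t)$ be the values of $x,z,J_xD,J_zD$ at $Y-tD$. The function $\psi(t)=F(Y-tD)$ has $\psi'(0)=-1$ and
\begin{equation}\label{psi}
\psi''(t)=|y(t)|^2+\ip{x(t),x''[D,D]}+\frac{d^2}{dt^2}\varphi(z(t)).
\end{equation}
By Lemma \ref{normal}(d), only the range $|t|\lesssim\zeta^4$ matters. On it, $y(t)=y+O(\zeta^{-2})$, $|x(t)|\lesssim\zeta^4|y|$, and the last term of \eqref{psi} is $O(\zeta^{-4})$. Since $\zeta^{-2}\lesssim\delta|y|$, we get $\psi''=|y|^2(1+O(\delta))$. So both rules select the unique stationary point $s\asymp|x|^2$ in this range, and $\psi(0)-\psi(s)=(\frac12+o(1))s$. Also,
\[
|Y_+-Y|=s|D|\asymp\zeta V_2\lesssim V^2.
\]

On $[0,s]$ the estimates improve. We have $y(t)=y+O(V_2^{3/2}|y|)$ and $w(t)=w+O(\zeta V_2|w|)$. The middle term of \eqref{psi} is $O(V_2^{3/2}|y|^2)$, and
\begin{equation}\label{slowcurv}
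\frac{d^2}{dt^2}\varphi(z(t))=\rho^2\big(1+O(V_2+\zeta)\big)=\rho^2(1+O(V)).
\end{equation}
Since $\rho^2\asymp V_2|y|^2$, it follows that $s=\tilde s(1+O(E))$ and $x_+=\tilde x+O(E|x|)$.

\medskip\noindent\emph{The new direction.} We have $G_+=J_x^Tx_++J_z^T\nabla\varphi(z_+)$, with the Jacobians taken at $Y_+$. By Lemma \ref{normal}(c) and $\zeta\gamma/|x|\asymp\zeta\sqrt{V_1}$,
\[
\tau=\tilde\tau(1+O(E)),\qquad y_+=\theta y(s)+\tau J_x(Y_+)G_+=\tilde y+O\big((E+|\theta-1|)|y|\big).
\]
By Lemma \ref{level}, $\ip{G_+,G}=\ip{\tilde x,\hat Hx}+O(\delta|x|^2)=O(\delta|x|^2)$. So $\theta=1+O(\delta)$ and $\omega_+=T_0\omega+O(\delta)$. Since $\tau|G_+|\asymp\sqrt{V_1}|D|$, we also have $D_+=D+O(\delta|D|)$. This proves (i).

\medskip\noindent\emph{The coefficient $\theta$.} Give the current state the index $k$. From $\tau_{k-1}G_k=D_k-\theta_{k-1}D_{k-1}$ and \eqref{orth},
\[
\theta_k-1=\frac{\theta_{k-1}\tau_k}{\tau_{k-1}}\ip{G_{k+1}-G_k,D_{k-1}}.
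\]
Expand at $Y_k$. Up to errors $O(|x|^6|D|^4)=O(V_2^3)$,
\begin{align*}
\ip{G_{k+1}-G_k,D_{k-1}}&=-s_kF''[D_k,D_{k-1}]+\tfrac12s_k^2F'''[D_k,D_k,D_{k-1}],\\
0=\ip{G_{k-1}-G_k,D_k}&=s_{k-1}F''[D_k,D_{k-1}]+\tfrac12s_{k-1}^2F'''[D_k,D_{k-1},D_{k-1}].
\end{align*}
Eliminating $F''$ gives
\[
\ip{G_{k+1}-G_k,D_{k-1}}=\tfrac12s_kF'''[D_k,D_{k-1},s_kD_k+s_{k-1}D_{k-1}]+O(V_2^3).
\]
By Lemma \ref{normal}(a), for any three directions,
\[
F'''[D^1,D^2,D^3]=\sum_{\rm cyclic}\ip{J_xD^1,x''[D^2,D^3]}+O(\zeta|D^1||D^2||D^3|).
\]
Put $\kappa_k=x''(Y_k)[D_k,D_k]$. We use $D_{k-1}=D_k+o(|D|)$, $J_x(Y_k)D_{k-1}=y_{k-1}+o(|y|)$, $\zeta|D|=o(|y|)$ and $s^2|y||D|^2\asymp V_2^{3/2}$. The result is
\begin{equation}\label{theta}
\theta_k-1=\frac{\tau_ks_k}{2\tau_{k-1}}\ip{\kappa_k,\,(2s_k+s_{k-1})y_k+(s_k+2s_{k-1})y_{k-1}}+o(E).
\end{equation}
In particular, $\theta-1=O(E)$. The second term in $e$ is $O(\zeta\sqrt{V_1})$. This proves \eqref{e1}.

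\medskip\noindent\emph{The quartic variables.} We have $z_+=z-sw+O(\zeta^2V_2^2)$. By Lemma \ref{normal}(c) and $\tau\gamma\asymp V_1|w|$,
\begin{equation}\label{wplus}
w_+=\theta w(s)+\tau\nabla\varphi(z)+\tau J_zJ_x^Tx_++O(V^2|w|),
\end{equation}
with the Jacobians now taken at $Y$. This gives \eqref{e2}. By \eqref{size1},
\[
s|w|/\zeta=(\tfrac23+o(1))s\rho^2,\qquad\tau\gamma/|w|=(2+o(1))\tau\gamma^2.
\]
The first identity gives \eqref{e3}. Linearizing $\gamma^2$ and $\rho^2$, and using \eqref{ray}, we get
\[
\Delta\log\gamma^2=-6s|w|/\zeta+o(V),\qquad\Delta\log\rho^2=2\tau\gamma/|w|-2s|w|/\zeta+o(V).
\]
This is \eqref{e4}.

\medskip\noindent\emph{The energy.} Integration of \eqref{slowcurv} gives $\ip{\nabla\varphi(z_+),w(s)}=\frac12+\eps-s\rho^2+O(V^2)$. Taking the inner product of \eqref{wplus} with $\nabla\varphi(z_+)$ proves the first formula in \eqref{e5}. The second follows from \eqref{Tid}, \eqref{e1} and \eqref{e4}.

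Let $\tilde\eps,\tilde V_1,\tilde V_2$ be the values of $\eps,V_1,V_2$ at $(\tilde x,\tilde y)$ with the old $H,\gamma,\rho$. Lemma \ref{cons} gives the exact identity $W=\tilde\eps^2+\tilde V_1+\tilde V_2$, and Lemma \ref{level} gives $\tilde V_i=V_i(1+o(1))$. By \eqref{Tid}, \eqref{e1} and \eqref{e5},
\[
\eps_+=\tilde\eps+e+O(VW),\qquad V_{1,+}=\tilde V_1\frac{\gamma_+^2}{\gamma^2}(1+O(E)),\qquad V_{2,+}=\tilde V_2\frac{\rho_+^2}{\rho^2}(1+O(E)).
\]
Since $\tilde\eps=\eps+O(V)$, we have $\eps_+^2-\tilde\eps^2=2\eps e+O(VW^{3/2})$. With \eqref{e4}, this proves \eqref{e6} and the last assertion of the lemma. \qed

\subsection{Proof of Lemma \ref{block}}
Fix $K$, and let $\omega^*$ be a point of $\mathcal T$ nearest to $\omega_{k-1}$. By Lemma \ref{one}, $\omega_j=T_0^{j-k+1}\omega^*+o(1)$ throughout the block. The quantities $|x|,\zeta,V_1,V_2,W$ vary by factors $1+o(1)$, and $\eps$ varies by $O(KV)=o(\sqrt W)$.

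We have $s\rho^2=V_2s/|x|^2$ and $\tau\gamma^2=V_1\tau/\ip{y,H^{-1}y}$. The first part of Lemma \ref{avg} therefore gives
\begin{equation}\label{sums}
\sum_js_j\rho_j^2=\nu V_2(1+o(1)),\qquad\sum_j\tau_j\gamma_j^2=\nu V_1\big(1+O(1/K)+o(1)\big).
\end{equation}

Next consider $e_j$. For $i\in\{j-1,j\}$, the numbers $s_i/|x_j|^2$ and $\tau_i|x_j|^2$ are, up to $o(1)$, continuous even functions of $T_0^{j-k}\omega^*$. In the same sense, the vectors $|x_j|y_i$ and $x_{j+1}/|x_j|$ are continuous odd functions of it. By \eqref{theta}, there is thus a continuous odd vector-valued function $g$ on $\mathcal T$, independent of $K$, with
\[
e_j=\ip{b_j,g(T_0^{j-k}\omega^*)}+o(E),\qquad
b_j=\Big(|x_j|^3\kappa_j,\ \frac{(J_xJ_z^T)(Y_j)\nabla\varphi(z_j)}{|x_j|}\Big).
\]
Here $|b_j|\lesssim V_2^{3/2}+\zeta\sqrt{V_1}\lesssim E$. Over the block, $Y$ moves by $o(\zeta)$ and $D$ by $o(|D|)$, so $b_j=b_k+o(E)$. The second part of Lemma \ref{avg} gives numbers $\chi_K\to0$ such that
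\begin{equation}\label{esums}
\Big|\sum_je_j\Big|\le(\chi_K+o(1))KE,\qquad\Big|\sum_j\eps_je_j\Big|\le(\chi_K+o(1))KVW.
\end{equation}

Sum \eqref{e3}, \eqref{e5} and \eqref{e6} over the block, and insert \eqref{sums} and \eqref{esums}. The two terms $\mp4\nu V_1V_2$ in $\Delta W$ cancel. We obtain the four stated estimates with $O(1/K+\chi_K)+o(1)$ in place of $\chi$. It remains to take $K$ large and then $\delta$ small. \qed

\end{document}
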